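# Calibrated Bellman Agents: Exact Model-Free Universal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal agent learns to act optimally without Markov or ergodicity assumptions. The known agents that do so exactly maintain models of the environment, and whether a model-free agent can do the same has been open. The best partial answer, AIQI (Kim & Lee, 2026), is only ε-optimal, needs a self-referential grain-of-truth condition, and fails off-policy. We settle the problem under geometric discounting by testing history-conditioned value functions against their scalar one-step Bellman targets. Our agent receives a countable list of $Q$-functions and nothing else. In every environment its limiting loss is almost surely at most $4\eta/(1-\gamma)^2$, where $\eta$ is the unknown error with which the list approximates $Q^\star$. It is therefore strongly asymptotically optimal when $\eta=0$. The same bound holds off-policy under any persistently exploring behaviour. We also show that the factor $(1-\gamma)^{-2}$ is optimal, that persistence cannot in general be dropped, and that Hutter's self-optimising theorem has no analogue for classes specified by value functions.

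## 1 Introduction

General reinforcement learning (RL) allows each observation and reward to depend on the whole past. No situation need occur twice, so an agent must generalise through a class of hypotheses. Traditionally these are complete environments. AIXI plans in their Bayesian mixture (Hutter, 2005). Inq adds information-seeking exploration, and its value converges almost surely to the optimal value (Cohen et al., 2019).

Much of practical RL learns values and never predicts an observation. Finding a model-free agent with universal guarantees is a recurring open problem, which Kim & Lee (2026) trace to Everitt & Hutter (2018), Catt (2022) and Hutter et al. (2024). Their agent, AIQI, performs Bayesian prediction of its own Monte Carlo returns. This leaves three gaps. Its tolerance $\varepsilon>0$ is fixed in advance. Its hypothesis class must contain the return distribution of the very agent built from that class. And it need not learn to act well from another policy's data.

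We start from an idea of Fellows et al. (2024), developed for Bayes-adaptive MDPs. They let the $Q$-function depend on the history and place all uncertainty on one scalar, the bootstrapped target of that function. In general RL this target has a property that returns lack: given the history and the action, its law does not depend on any policy. A correct hypothesis stays correct whoever chooses the actions, which removes the self-reference and permits off-policy learning.

The difficulty is that each hypothesis is scored against its own target. A wrong one might appear consistent with itself, or err only at arbitrarily rare times. We show that two hypotheses cannot both stay consistent at the times when they disagree most. Exploring in proportion to the remaining disagreement then suffices.

The resulting *calibrated Bellman agent* (CBA) lets us answer three questions. I) Can a model-free agent be exactly optimal in the limit, both on-policy and off-policy? II) What does an inexact hypothesis class cost? III) How far can the off-policy guarantee be extended?

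## 2 Preliminaries

### 2.1 General RL

Let $\mathcal A$ be a finite set of at least two actions and $\mathcal E$ a countable set of percepts. Each percept $e_t$ includes a reward $r_t\in[0,1]$. A history is $h_t=(a_0,e_0,\dots,a_{t-1},e_{t-1})$, and $\mathcal H$ is the set of histories. An environment is a kernel $\mu(e\mid h,a)$ and a policy is a kernel $\pi(a\mid h)$. Together they induce a law $\mathbb P^\pi_\mu$ on infinite paths.

Fix $\gamma\in(0,1)$. The value $V^\pi_\mu(h_t)\in[0,1]$ is the expectation of $(1-\gamma)\sum_{n\ge0}\gamma^nr_{t+n}$ when $\pi$ takes control at $h_t$. The optimal $Q$-function is the unique bounded solution of
$$Q^\star_\mu(h_t,a_t)=\mathbb E_\mu\big[(1-\gamma)r_t+\gamma V^\star_\mu(h_{t+1})\mid h_t,a_t\big],\qquad V^\star_\mu(h)=\max_aQ^\star_\mu(h,a).$$

The *loss* of $\pi$ is $L^\pi_\mu:=V^\star_\mu-V^\pi_\mu$. Define the one-step gap and the transition operator by
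$$g(h):=\sum_a\pi(a\mid h)\big(V^\star_\mu(h)-Q^\star_\mu(h,a)\big),\qquad (P^\pi f)(h):=\sum_{a,e}\pi(a\mid h)\mu(e\mid h,a)f(hae).$$
The Bellman equations give $L^\pi_\mu=g+\gamma P^\pi L^\pi_\mu$, and hence
$$L^\pi_\mu=\sum_{n\ge0}\gamma^n(P^\pi)^ng.\tag{1}$$

### 2.2 Asymptotic Optimality

Suppose the data are generated by a *historic policy* $\beta$. A policy $\pi$ is *self-optimising* for $\beta$ and a class $\mathcal M$ if
$$L^\pi_\mu(h_t)\to0\quad \mathbb P^\beta_\mu\text{-almost surely, for every }\mu\in\mathcal M.$$
It is *strongly asymptotically optimal* if this holds with $\beta=\pi$.

We say that $\beta$ *covers* $\pi$ on a path if there is a $c>0$, which may depend on the path, such that $\beta(a\mid h_t)\ge c\,\pi(a\mid h_t)$ for all $a$ and all large $t$. Every policy covers itself. We say that $\beta$ is *persistent* on a path if $\liminf_t\min_a\beta(a\mid h_t)>0$. It then covers every policy on that path.

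### 2.3 Related Work

We make the term model-free precise by restricting what the agent sees, in the manner of Sun et al. (2019).

**Definition 2.1.** Let $\mathcal Q=\{Q_1,Q_2,\dots\}$ be a countable list of functions $\mathcal H\times\mathcal A\to[0,1]$. A policy is *model-free over* $\mathcal Q$ if its choice at $h_t$ depends only on past actions, past rewards, and the numbers $Q_j(h_u,a)$ for $u\le t$.

We write $\mathcal M(\mathcal Q)$ for the set of environments with $\inf_j\|Q_j-Q^\star_\mu\|_\infty=0$. It can be uncountable even for a single hypothesis, because a value function imposes only one linear constraint on each percept distribution.

The closest result is that of Kim & Lee (2026). For each $\varepsilon>0$, AIQI can be tuned so that $\limsup_tL^\pi_\mu(h_t)\le\varepsilon$ almost surely, both in the true environment and in a Bayesian mixture. They establish its grain-of-truth condition using reflective oracles, and they prove that AIQI is not self-optimising. Earlier model-free results for non-Markov environments fix a finite summary of the history (Majeed & Hutter, 2018; Dong et al., 2022). Model-based agents are reviewed in Appendix A.

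We take the scalar history-conditioned target from Fellows et al. (2024), but use none of their theorems and fit no density to it. Two other ideas are important. Dawid (1985) showed that forecasts of a common outcome must merge if they are calibrated on the subsequences where they disagree. Xie & Jiang (2021) compare value functions in pairs and exploit Bellman contraction, for i.i.d. data from an MDP under a concentrability assumption. Our agreement lemma extends Dawid's argument to forecasts whose targets depend on the forecaster, along a single arbitrary path.

## 3 Analysis of Model-Free Universal RL

*All proofs are in Appendix B.* The three subsections answer Questions I, II and III in turn.

### 3.1 Model-Free Formulation

Write $V_j(h):=\max_aQ_j(h,a)$. The *Bellman target* and the *residual* of hypothesis $j$ are
$$b^j_t:=(1-\gamma)r_t+\gamma V_j(h_{t+1}),\qquad \delta^j_t:=Q_j(h_t,a_t)-b^j_t.$$
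If $Q_j=Q^\star_\mu$, the residuals are martingale differences under every historic policy.

We do not assume that any hypothesis is correct. We measure the error of the list along the realised path:
$$\eta_j:=\limsup_{t\to\infty}\max_a\big|Q_j(h_t,a)-Q^\star_\mu(h_t,a)\big|,\qquad \eta:=\inf_j\eta_j.$$
The infimum need not be attained, and $\eta\le\inf_j\|Q_j-Q^\star_\mu\|_\infty$. The agent, specified in Section 4, is told none of $\mu$, $\beta$ and $\eta$.

**Theorem 3.1.** *For every countable $\mathcal Q$, the CBA policy $\pi$ is model-free over $\mathcal Q$. For every environment $\mu$ and historic policy $\beta$,*
$$\limsup_{t\to\infty}L^\pi_\mu(h_t)\le\frac{4\eta}{(1-\gamma)^2}$$
*on $\mathbb P^\beta_\mu$-almost every path on which $\beta$ covers $\pi$.*

Setting $\eta=0$ answers Question I.

**Corollary 3.2.** *The CBA policy $\pi$ has the following properties.*

1. *It is strongly asymptotically optimal in $\mathcal M(\mathcal Q)$.*
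2. *It is self-optimising for any $\mathcal M\subseteq\mathcal M(\mathcal Q)$ and any $\beta$ that is almost surely persistent in each member of $\mathcal M$.*
3. *It is asymptotically Bayes-optimal. If $\xi$ is the Bayesian mixture of a countable subset of $\mathcal M(\mathcal Q)$ under any prior, then $L^\pi_\xi(h_t)\to0$, $\mathbb P^\pi_\xi$-almost surely.*

Every countable environment class lies in $\mathcal M(\mathcal Q)$ when $\mathcal Q$ lists its optimal $Q$-functions. This includes the computable environments and the reflective-oracle class of Kim & Lee. The condition on $\mathcal Q$ makes no reference to the agent.

Since only approximation is required, very simple lists already cover large nonparametric classes. Let $\mathrm{var}_n(\mu)$ be the supremum of the total variation distance between $\mu(\cdot\mid h,a)$ and $\mu(\cdot\mid h',a)$, over all actions $a$ and all histories $h,h'$ that share their last $n$ steps.

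**Corollary 3.3.** *Let $\mathcal E$ be finite, and let $\mathcal Q$ list all rational lookup tables that read a fixed number of recent steps. Then CBA is strongly asymptotically optimal in the class of all $\mu$ with $\mathrm{var}_n(\mu)\to0$.*

This class contains the finite MDPs of every order, with arbitrary real parameters and no connectivity assumption. The rate at which memory fades need not be known.

### 3.2 Choosing Between Hypotheses Costs a Horizon

Given a single function within $\eta$ of $Q^\star_\mu$, the greedy policy loses at most $2\eta/(1-\gamma)$ (Singh & Yee, 1994). Theorem 3.1 has a second factor of $1/(1-\gamma)$. That factor is unavoidable as soon as there are two candidates.

**Theorem 3.4.** *Let $\gamma\in[1/2,1)$ and $0<\bar\eta\le(1-\gamma)^3$. There are finite action and percept sets and two functions $Q_1,Q_2$ with the following property. For every policy $\pi$, some environment $\mu$ with $\min_i\|Q_i-Q^\star_\mu\|_\infty\le\bar\eta$ satisfies*
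$$\mathbb P^\pi_\mu\left(\limsup_{t\to\infty}L^\pi_\mu(h_t)\ge\frac{\bar\eta}{30(1-\gamma)^2}\right)\ge\frac12.$$

The policy here may be model-based and may know $\bar\eta$. Together, Theorems 3.1 and 3.4 answer Question II: the best coefficient of $\eta$ is $\Theta((1-\gamma)^{-2})$.

### 3.3 Limits of Off-Policy Learning

Corollary 3.2 asks for persistence. Apart from behaviour that stops exploring only when rewards approach their maximum, a guarantee valid for all classes requires it.

**Theorem 3.5.** *Let $\mathcal E$ contain percepts with rewards $0$ and $1$. Suppose that $\beta$ fails to be persistent with positive probability in some environment whose conditional mean rewards never exceed $\bar r<1$. Then there is a class of two environments for which no policy is self-optimising under $\beta$.*

One could still hope for a guarantee that adapts to the class. Hutter (2002) proved one for countable classes of environments: if any policy is self-optimising under $\beta$, then so is the Bayes-optimal policy, which does not depend on $\beta$. This is the property that Kim & Lee show AIQI to lack. When the class is specified by value functions, it can fail for every agent.

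**Theorem 3.6.** *For every $\gamma\in(0,1)$ there are finite action and percept sets and a list $\mathcal Q=\{Q_1,Q_2\}$ with the following property. For every policy $\pi$ there is a deterministic $\beta$ such that some policy is self-optimising for $\mathcal M(\mathcal Q)$ under $\beta$, but $\pi$ is not.*

*This remains true if each hypothesis also specifies the full conditional law of its Bellman target, and the class is restricted accordingly.*

These two theorems answer Question III. In Theorem 3.6, the right conclusion from a history depends on what the historic policy would have done on other histories. This resembles the example of Robins & Ritov (1997), in which estimation over a rich class requires knowledge of the sampling design.

## 4 Calibrated Bellman Agent (CBA)

### 4.1 Agent Specification

**Selection rules.** A *selection rule* is a triple $s=(i,j,\ell)$ with $\ell$ rational. It selects the times at which $Q_i$ exceeds $Q_j$ by more than $\ell$ on the action taken:
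$$s(t):=\mathbf 1\{Q_i(h_t,a_t)-Q_j(h_t,a_t)>\ell\}.$$
Enumerate the rules as $s_1,s_2,\dots$, and let $N_n(m):=\sum_{u<n}s_m(u)$.

**Claims.** A *claim* is a pair $(j,\rho)$ with $\rho>0$ rational. It asserts that, along every selection rule, the long-run average residual of $Q_j$ has magnitude at most $(1-\gamma)\rho$. Enumerate the claims as $(j_k,\rho_k)$ for $k\ge1$, and write $Q^k:=Q_{j_k}$. The *penalty* of claim $k$ at time $t\ge1$ is
$$C_t(k):=\max_{1\le m\le t}\ \max_{0\le n\le t}\left[\Big|\sum_{u<n}s_m(u)\,\delta^{j_k}_u\Big|-(1-\gamma)\rho_kN_n(m)-m\right]^+.\tag{2}$$
It is a function of $h_t$ and is nondecreasing in $t$. A claim *survives* on a path if its penalty stays bounded. Its weight is
$$w_t(k):=\frac{2^{-k}\,\mathbf 1\{k\le t\}}{1+C_t(k)},\tag{3}$$
with $w_0\equiv0$. From time $k$ onwards, $w_t(k)$ decreases to a limit $w_\infty(k)$, which is positive exactly when the claim survives.

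**Estimation.** Claim $k$ proposes the interval $Q^k(h_t,a)\pm\rho_k$ for each action $a$. The estimate $\hat Q(h_t,a)$ is the smallest minimiser over $q\in[0,1]$ of the weighted distance to these intervals:
$$F_{t,a}(q):=\sum_kw_t(k)\big[\,|q-Q^k(h_t,a)|-\rho_k\big]^+.\tag{4}$$

**Exploration.** The exploration probability $\epsilon_t$ measures how far the intervals are from overlapping:
$$D_t(k,k'):=\max_a\big[Q^k(h_t,a)-Q^{k'}(h_t,a)-\rho_k-\rho_{k'}\big]^+,\qquad \epsilon_t:=\sum_{k,k'}w_t(k)w_t(k')D_t(k,k').\tag{5}$$
Both quantities lie in $[0,1]$.

> **Algorithm 1: CBA at history $h_t$**
>
> 1. Compute the weights (3) from the observed residuals.
> 2. Compute $\hat Q(h_t,\cdot)$ from (4) and $\epsilon_t$ from (5).
> 3. With probability $\epsilon_t$, take a uniformly random action.
> 4. Otherwise, take the first action that maximises $\hat Q(h_t,\cdot)$.

The agent is model-free by inspection. Step $t$ uses $O(t^2|\mathcal A|)$ evaluations of hypotheses and polynomially many arithmetic operations. It performs no planning.

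### 4.2 Why Calibration Suffices

Suppose two hypotheses have limiting disagreement $\Lambda>0$, and consider the times at which the disagreement is nearly $\Lambda$. At these times their predictions differ by about $\Lambda$, while their targets differ by at most about $\gamma\Lambda$. Their residuals therefore differ by at least about $(1-\gamma)\Lambda$, whatever the percept. They cannot both average to zero.

The disputed action must be taken infinitely often at those times, however rare they are. An exploration schedule that decays with $t$ cannot ensure this. Rule (5) does, because it stays bounded below at such times for as long as both claims survive. Yet it tends to zero, because each conflict eventually fades or loses one of its claims.

## 5 Conclusions

A countable list of value functions that approximates $Q^\star$ suffices for exact strong asymptotic optimality in general RL. The same agent learns off-policy under persistent exploration, and its sensitivity to approximation error is optimal up to a constant. Hutter's stronger self-optimising property is unattainable for classes specified by values.

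Our guarantees are asymptotic and assume geometric discounting. Like all results of this kind, they concern the history actually reached and do not prevent irreversible mistakes. CBA is computable only relative to its list of hypotheses. We make no claim about several agents learning about one another, where the condition $\eta=0$ would itself be self-referential.

## A Model-Based Universal Agents

No deterministic policy is strongly asymptotically optimal in all computable environments (Lattimore & Hutter, 2011). For countable model classes, BayesExp is optimal in time average (Lattimore & Hutter, 2014) and Thompson sampling is optimal in mean (Leike et al., 2016).

Inq is optimal almost surely, for all discounts with bounded horizon (Cohen et al., 2019). It ties its exploration probability to its remaining uncertainty, a principle we borrow in (5). Inq measures that uncertainty by planning information-seeking expeditions in a countable class of models. Its authors suggest continuous classes, such as those of neural Q-learners, as future work.

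MERL eliminates hypotheses using scalar returns and has finite sample complexity at a fixed accuracy (Lattimore et al., 2013). It needs a finite or compact model class, and it evaluates each model's optimal policy in every other model. A list of optimal $Q$-functions does not supply those values.

## B Proofs

We use Hoeffding's lemma and three standard facts about a filtration $(\mathcal F_t)$ (see Durrett, 2019).

- **(F1)** A nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.
- **(F2)** If $A_t\in\mathcal F_{t+1}$, then almost surely on $\{\sum_t\mathbb P(A_t\mid\mathcal F_t)=\infty\}$, infinitely many $A_t$ occur.
- **(F3)** If the $Y_t$ are uniformly bounded and $Y_t\to Y$ almost surely, then $\mathbb E[Y_t\mid\mathcal F_t]\to\mathbb E[Y\mid\mathcal F_\infty]$ almost surely.

### B.1 Proof of Theorem 3.1

Probabilities are under $\mathbb P^\beta_\mu$, and $\pi$ is the CBA policy. Let $\mathcal C$ be the event that $\beta$ covers $\pi$.

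**Lemma B.1 (Accurate claims survive).** *Almost surely, every claim $(j,\rho)$ with $(1-\gamma)\rho>(1+\gamma)\eta_j$ survives.*

*Proof.* Let $\delta^\star_t$ be the residual of $Q^\star_\mu$. Given $(h_t,a_t)$, it has mean zero and lies in an interval of length one, and $s_m(t)$ is determined. Put $M_n(m):=\sum_{u<n}s_m(u)\delta^\star_u$.

Fix a rational $\zeta>0$. By Hoeffding's lemma, both processes $\exp\big(\pm8\zeta M_n(m)-8\zeta^2N_n(m)\big)$ are supermartingales. By (F1), the variable $Z_m:=\sup_n\big(|M_n(m)|-\zeta N_n(m)\big)$ satisfies
$$\mathbb P(Z_m>x)\le2e^{-8\zeta x}\qquad(x>0).$$
So each $Z_m$ is almost surely finite, and by Borel–Cantelli $Z_m\le m$ for all but finitely many $m$. Hence, almost surely and for all rational $\zeta>0$ at once, there is a finite $Z(\zeta)\ge0$ with
$$|M_n(m)|\le\zeta N_n(m)+m+Z(\zeta)\quad\text{for all }m,n.\tag{6}$$

Fix such a path and a claim as in the statement. Since
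$$\delta^j_t-\delta^\star_t=(Q_j-Q^\star_\mu)(h_t,a_t)-\gamma(V_j-V^\star_\mu)(h_{t+1}),$$
we have $\limsup_t|\delta^j_t-\delta^\star_t|\le(1+\gamma)\eta_j<(1-\gamma)\rho$. Choose a rational $\zeta>0$ and a time $t_0$ such that $|\delta^j_t-\delta^\star_t|\le(1-\gamma)\rho-\zeta$ for $t\ge t_0$. Earlier differences are at most $2$. Combining this with (6),
$$\Big|\sum_{u<n}s_m(u)\delta^j_u\Big|\le(1-\gamma)\rho N_n(m)+m+Z(\zeta)+2t_0\quad\text{for all }m,n.$$
The penalty (2) is therefore at most $Z(\zeta)+2t_0$. ∎

**Lemma B.2 (Survivors agree).** *Almost surely on $\mathcal C$, $D_t(k,k')\to0$ for all surviving claims $k,k'$.*

*Proof.* Apply (F2) with $\mathcal F_t=\sigma(h_t)$ to the events $\{s_m(t)=1\}$, for every $m$. Fix a path in $\mathcal C$ outside the resulting null sets, and fix survivors $k,k'$. Put
$$\Delta_t:=\max_a\big(Q^k(h_t,a)-Q^{k'}(h_t,a)\big),\qquad \Lambda:=\limsup_t\Delta_t,\qquad R:=\rho_k+\rho_{k'}.$$
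We must show $\Lambda\le R$. Suppose not, and choose a rational $\ell$ with
$$\gamma\Lambda+(1-\gamma)R<\ell<\Lambda.$$
In particular $\ell>R$. Let $s_m$ be the rule $(j_k,j_{k'},\ell)$.

We have $\Delta_t>\ell$ infinitely often. At every sufficiently large such time, (5) gives
$$\epsilon_t\ge w_\infty(k)\,w_\infty(k')\,(\ell-R)>0.$$
By coverage, $\beta$ then takes an action attaining $\Delta_t$ with probability at least $c\,\epsilon_t/|\mathcal A|$. Thus $\sum_t\mathbb P(s_m(t)=1\mid h_t)=\infty$, and so $N_n(m)\to\infty$.

Since $V_{j_k}(h_{t+1})-V_{j_{k'}}(h_{t+1})\le\Delta_{t+1}$, every selected time satisfies
$$\delta^{j_k}_t-\delta^{j_{k'}}_t>\ell-\gamma\Delta_{t+1}.$$
Averaging over the selected times gives
$$\liminf_n\frac1{N_n(m)}\sum_{u<n}s_m(u)\big(\delta^{j_k}_u-\delta^{j_{k'}}_u\big)\ge\ell-\gamma\Lambda>(1-\gamma)R.$$
But both penalties are bounded and $N_n(m)\to\infty$, so by (2) the limit superior of the same average is at most $(1-\gamma)R$. This is a contradiction. ∎

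**Lemma B.3 (Estimation).** *Almost surely on $\mathcal C$, $\epsilon_t\to0$ and*
$$\limsup_t\max_a\big|\hat Q(h_t,a)-Q^\star_\mu(h_t,a)\big|\le\frac{2\eta}{1-\gamma}.$$

*Proof.* The $(k,k')$ term of $\epsilon_t$ is at most $2^{-k-k'}$. If both claims survive, it tends to zero by Lemma B.2. Otherwise one of its weights tends to zero. Dominated convergence gives $\epsilon_t\to0$.

Next fix an action $a$ and an integer $K$. Let $S$ be the set of survivors among the first $K$ claims, and put
$$q_t:=\max\big(\{0\}\cup\{Q^k(h_t,a)-\rho_k:k\in S\}\big)\in[0,1].$$
For $k'\in S$, the point $q_t$ is not below the interval of $k'$, and it exceeds that interval by at most $\max_{k\in S}D_t(k,k')$, which tends to zero. The other claims among the first $K$ have vanishing weight. The remaining claims contribute at most $2^{-K}$ to (4). Hence $\limsup_tF_{t,a}(q_t)\le2^{-K}$. As $K$ is arbitrary, $F_{t,a}(\hat Q(h_t,a))\to0$.

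For a survivor $k$ and $t\ge k$, it follows that
$$\big[\,|\hat Q(h_t,a)-Q^k(h_t,a)|-\rho_k\big]^+\le\frac{F_{t,a}(\hat Q(h_t,a))}{w_\infty(k)}\to0.$$
By Lemma B.1, the limit superior in the statement is therefore at most $\rho+\eta_j$ for every $j$ and every rational $\rho>(1+\gamma)\eta_j/(1-\gamma)$. The infimum of these bounds is $2\eta/(1-\gamma)$. ∎

The last lemma passes from the realised path to the futures that $\pi$ would generate.

**Lemma B.4 (Lookahead).** *For each $f:\mathcal H\to[0,1]$, almost surely on $\mathcal C$,*
$$\limsup_t(P^\pi f)(h_t)\le\limsup_tf(h_t).$$

*Proof.* For rational $v$ and integer $n$, put $Y_{v,n}:=\sup_{u\ge n}[f(h_u)-v]^+$. By (F3), almost surely $\mathbb E[Y_{v,n}\mid h_t]\to Y_{v,n}$ for all $v$ and $n$.

Fix such a path in $\mathcal C$ and a rational $v>\limsup_tf(h_t)$. Then $Y_{v,n}=0$ on this path for some $n$. For large $t$, coverage gives
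$$(P^\pi f)(h_t)\le v+\big(P^\pi[f-v]^+\big)(h_t)\le v+c^{-1}\big(P^\beta[f-v]^+\big)(h_t)\le v+c^{-1}\,\mathbb E[Y_{v,n}\mid h_t].$$
The right side tends to $v$. Now let $v$ decrease to $\limsup_tf(h_t)$. ∎

*Proof of Theorem 3.1.* By Algorithm 1,
$$g(h_t)\le\epsilon_t+2\max_a\big|\hat Q(h_t,a)-Q^\star_\mu(h_t,a)\big|.$$
By Lemma B.3, $\limsup_tg(h_t)\le4\eta/(1-\gamma)$ almost surely on $\mathcal C$. Applying Lemma B.4 successively to $g,P^\pi g,\dots$ gives the same bound for every $(P^\pi)^ng$. These functions take values in $[0,1]$, so the reverse Fatou lemma applies to the sum (1). It yields $\limsup_tL^\pi_\mu(h_t)\le4\eta/(1-\gamma)^2$. ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 3.2.* In $\mathcal M(\mathcal Q)$ we have $\eta=0$ on every path. Parts 1 and 2 follow from Theorem 3.1.

For part 3, draw $\nu$ from the prior and run $\pi$ in $\nu$. The path has law $\mathbb P^\pi_\xi$. The value of any policy in $\xi$ is the posterior mean of its values, so
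$$L^\pi_\xi(h_t)\le\mathbb E\big[L^\pi_\nu(h_t)\mid h_t\big].$$
By part 1, $L^\pi_\nu(h_t)\to0$ almost surely under the joint law. Now apply (F3). ∎

*Proof of Corollary 3.3.* Let $d_n$ be the supremum of $|Q^\star_\mu(h,a)-Q^\star_\mu(h',a)|$ over actions and over histories that share their last $n$ steps. Appending the same action and percept preserves this relation. Targets lie in $[0,1]$, so the Bellman equation gives $d_n\le\mathrm{var}_n(\mu)+\gamma d_n$. Thus $d_n\to0$.

There are finitely many suffixes of length $n$. So some rational table is within $d_n+1/n$ of $Q^\star_\mu$ on all histories of length at least $n$. Hence $\eta=0$ on every path, and Theorem 3.1 applies. ∎

### B.3 Proof of Theorem 3.4

We construct two families of environments with different optimal values, whose averages are the same environment. Put $H:=1/(1-\gamma)\ge2$ and $\lambda:=\bar\eta H$, so that $\lambda H^2\le1$. The actions are $1$ and $2$. A percept consists of a binary reward and the next state in $\{x_0,x_1,x_2\}$. The initial state is $x_0$.

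**The average environment.** In $\nu$, rewards are independent fair bits. At $x_0$, action $a$ leads to $x_a$ with probability $1/2$, and otherwise the state remains $x_0$. At $x_1$ and $x_2$, either action leads to $x_0$ with probability $1-\gamma$, and otherwise the state is unchanged.

**Two value functions.** For $i\in\{1,2\}$, let $W_i$ be the optimal value function when the mean reward at $x_i$ is raised to $1/2+\lambda$. Then $W_i$ takes values in $[1/2,1/2+\lambda]$. Subtracting the Bellman equations at $x_i$ and $x_{3-i}$ gives
$$W_i(x_i)-W_i(x_{3-i})=\frac{(1-\gamma)\lambda}{1-\gamma^2}=\frac\lambda{1+\gamma}.$$
The action values at $x_0$ are
$$U_i(a):=\frac{1-\gamma}2+\frac\gamma2\big(W_i(x_0)+W_i(x_a)\big).$$
So action $i$ is optimal there, with gap
$$\Gamma:=\frac{\gamma\lambda}{2(1+\gamma)}\in[\lambda/6,\lambda/4].$$
Define $\theta_i(a):=\frac{\gamma H}2\big(W_i(x_a)-W_i(x_0)\big)$. Then $|\theta_i(a)|\le\lambda H/2\le1/2$. By symmetry $W_1(x_0)=W_2(x_0)$, and hence $|\theta_1(a)-\theta_2(a)|=\Gamma H$.

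**Two families.** Let $\omega=(\alpha_t,\chi_t)_{t\ge0}$ with $\alpha_t\in\{1,2\}$ and $\chi_t\in\{0,1\}$. The environment $\mu_{i,\omega}$ responds to action $a$ at time $t$ as follows.

- At $x_{3-i}$ it behaves as $\nu$.
- At $x_i$ it has the transitions of $\nu$. Independently, the reward has mean $1/2+\lambda$ if $a=\alpha_t$, and $1/2-\lambda$ otherwise.
- At $x_0$ with $\chi_t=1$, it stays at $x_0$, with mean reward $1/2+\theta_i(a)$.
- At $x_0$ with $\chi_t=0$, it stays with probability $1/3$, with mean reward $1/2-\theta_i(a)$. Otherwise it moves to $x_a$, with mean reward $1/2$.

In both cases at $x_0$, substituting $\theta_i(a)$ shows that the mean of $(1-\gamma)r_t+\gamma W_i(\text{next state})$ is $U_i(a)$. Thus $W_i$ solves the Bellman optimality equation of $\mu_{i,\omega}$ for every $\omega$. The two optimal action values at $x_i$ are $W_i(x_i)$ and $W_i(x_i)-2\bar\eta$. Therefore the function
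$$Q_i(x_0,a):=U_i(a),\qquad Q_i(x_i,a):=W_i(x_i)-\bar\eta,\qquad Q_i(x_{3-i},a):=W_i(x_{3-i})$$
is within $\bar\eta$ of $Q^\star_{\mu_{i,\omega}}$ for every $\omega$.

Now draw all coordinates of $\omega$ independently, with $\alpha_t$ uniform and $\mathbb P(\chi_t=1)=1/4$. Averaging each kernel over $(\alpha_t,\chi_t)$ gives the kernel of $\nu$. So for either $i$, running $\pi$ in $\mu_{i,\omega}$ produces a path with marginal law $\mathbb P^\pi_\nu$.

**Loss during a run.** Let $n:=\lceil H\rceil$, and let $h_t$ end in $x_0$. Let $\mathbb P_i$ be the law of the next $n$ steps under $\pi$ in family $i$, when $\chi_t=\dots=\chi_{t+n-1}=1$. For any such $\omega$, (1) gives
$$L^\pi_{\mu_{i,\omega}}(h_t)\ge T_i(h_t):=\Gamma\sum_{u<n}\gamma^u\,\mathbb P_i(a_{t+u}\ne i).$$
The laws $\mathbb P_1$ and $\mathbb P_2$ differ only through reward means, by $\Gamma H$ per step. Coupling them step by step, the total variation distance between the two laws of the actions is at most $(n-1)\Gamma H\le\lambda H^2/4\le1/4$. Hence
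$$T_1(h_t)+T_2(h_t)\ge\frac34\,\Gamma\sum_{u<n}\gamma^u\ge\frac34\cdot\frac\lambda6\cdot(1-e^{-1})H\ge\frac{\bar\eta H^2}{15}.$$

**Runs recur.** Let $B_i$ be the set of histories ending in $x_0$ with $T_i\ge\bar\eta H^2/30$. Every history ending in $x_0$ lies in $B_1\cup B_2$, and under $\mathbb P^\pi_\nu$ the state $x_0$ recurs almost surely. So for some $i$, the path visits $B_i$ infinitely often with probability at least $1/2$.

Fix this $i$ and work under the joint law of $\omega$ and the path. Let $\tau_1$ be the first visit to $B_i$, and let $\tau_{k+1}$ be the first visit at or after time $\tau_k+n$. Given the history and the coordinates of $\omega$ before a finite $\tau_k$, the event $\chi_{\tau_k}=\dots=\chi_{\tau_k+n-1}=1$ has probability $4^{-n}$. By (F2), infinitely many of these events occur almost surely on the event that all $\tau_k$ are finite.

Thus, with probability at least $1/2$, $L^\pi_{\mu_{i,\omega}}(h_t)\ge\bar\eta H^2/30$ infinitely often. By Fubini's theorem, the same holds for some fixed $\omega$. ∎

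### B.4 Proof of Theorem 3.5

Let $\nu$ be the given environment, and let $p>0$ be the probability that $\beta$ is not persistent in it. For $k\ge1$, define the $k$-th *gate* on a path as the first time after the previous gate at which $\min_a\beta(a\mid h_t)\le p\,2^{-k-1}$. The *gate action* is the first action attaining this minimum.

Under $\mathbb P^\beta_\nu$, the probability that a gate action is ever taken is at most $\sum_{k\ge1}p\,2^{-k-1}=p/2$. Let $G$ be the event that there are infinitely many gates and no gate action is taken. Then $\mathbb P^\beta_\nu(G)\ge p/2$.

Fix two distinct actions, called $1$ and $2$. The environment $\mu_i$ behaves as $\nu$ until a gate action is taken. That step produces a fixed percept with reward $1$. If the following action is $i$, its reward and all later rewards are $1$. Otherwise they are all $0$. The laws $\mathbb P^\beta_{\mu_1}$, $\mathbb P^\beta_{\mu_2}$ and $\mathbb P^\beta_\nu$ coincide on measurable subsets of $G$.

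At a gate history $h$ on a path in $G$, we have $V^\star_{\mu_i}(h)=1$ for both $i$. Any action other than the gate action loses at least $(1-\gamma)(1-\bar r)$ in both environments. After the gate action, the next action is wrong in at least one of them, which loses $\gamma$ there. So every policy $\pi$ satisfies
$$L^\pi_{\mu_1}(h)+L^\pi_{\mu_2}(h)\ge\min\{2(1-\gamma)(1-\bar r),\gamma\}>0.$$
On each path in $G$, at least one of the two losses fails to converge to zero. Hence $\pi$ is not self-optimising for $\{\mu_1,\mu_2\}$. ∎

### B.5 Proof of Theorem 3.6

**The hypotheses.** The actions are $0,1,2$. A percept is a triple of bits $(z^1,z^2,r)$, where $r$ is the reward. Let $\kappa:=(1-\gamma)/2$, and for $i\in\{1,2\}$ write $i':=3-i$. Put $d_i(h):=1$ if the last step of $h$ has action $0$ and $z^i=0$, and put $d_i(h):=0$ otherwise. Define
$$Q_i(h,i):=1-\kappa\,d_i(h),\qquad Q_i(h,i'):=\gamma,\qquad Q_i(h,0):=\gamma(1-\kappa/2).$$
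Then $V_i=1-\kappa d_i$, and action $i$ is better than each other action by at least $\kappa$.

Let $\mathcal M_i$ be the set of environments with $Q^\star_\mu=Q_i$, so that $\mathcal M(\mathcal Q)=\mathcal M_1\cup\mathcal M_2$. In every member of $\mathcal M_i$, the Bellman equation forces three facts.

- **(a)** Action $i'$ has reward $0$ almost surely.
- **(b)** Action $i$ has reward $1$ almost surely when $d_i(h)=0$.
- **(c)** After action $0$, the bit $z^i$ is $0$ with probability at least $1/2$. Indeed, rewards are nonnegative, so $\gamma(1-\kappa/2)\ge\gamma\big(1-\kappa\,\mathbb P(z^i=0)\big)$.

**The historic policies.** Let $y\in\{0,1\}^{\mathbb N}$ contain infinitely many ones. The policy $\beta_{i,y}$ plays $0$ for as long as every observed bit $z^{i'}_t$ equals $y_t$. After the first mismatch it plays $i'$ forever.

A self-optimising policy exists under $\beta_{i,y}$. Let $\sigma_i$ play $i'$ if that action has ever produced reward $1$, and play $i$ otherwise. In $\mathcal M_i$, fact (a) shows that $\sigma_i$ always plays $i$, which is optimal. In $\mathcal M_{i'}$, fact (c) gives a mismatch almost surely, because $y$ has infinitely many ones. By fact (b), the second subsequent play of $i'$ has reward $1$. From then on $\sigma_i$ plays $i'$, which is optimal.

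**No single policy succeeds.** Define $\mu_{i,y}$ as follows. Action $i$ has mean reward $1-d_i(h)/2$, and the other actions have reward $0$. At time $t$, the bit $z^i$ is fair and independent of everything else, while $z^{i'}=y_t$. Substitution shows that $Q_i$ solves the Bellman equation, so $\mu_{i,y}\in\mathcal M_i$. In this environment, $\beta_{i,y}$ plays $0$ forever.

Identify a path whose actions and rewards are all $0$ with its pair of bit sequences $(z^1,z^2)$. For a given policy $\pi$, let $E_i$ be the measurable set of pairs along which $\pi(i\mid h_t)\to1$. The sets $E_1$ and $E_2$ are disjoint.

Suppose that $\pi$ is self-optimising under every $\beta_{i,y}$. By (1),
$$L^\pi_{\mu_{i,y}}(h)\ge\kappa\big(1-\pi(i\mid h)\big).$$
So for every $y$ with infinitely many ones, the pair with $z^{i'}=y$ lies in $E_i$ for almost every $z^i$. By Fubini's theorem, $E_i$ has probability one when both sequences are independent fair bits. This holds for both $i=1$ and $i=2$, contradicting disjointness.

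Finally, the conditional law of the target $b^i_t$ given $(h_t,a_t)$ in $\mu_{i,y}$ does not depend on $y$. If hypothesis $i$ specifies this law, the restricted class still contains every $\mu_{i,y}$, and each $\sigma_i$ remains self-optimising. The same argument therefore applies. ∎
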